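# The edge of chaos at finite width: a nonperturbative shift in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the end of the ordered phase of a random recurrent neural network of large but finite width $N$. We treat the noiseless continuous-time network with Gaussian weights, Gaussian biases of positive variance, and a sigmoidal activation such as $\tanh$. Mean-field theory places its edge of chaos at $\chi=1$. For $\chi\le 1+O(N^{-1/2})$, we prove that the probability of a linearly stable equilibrium falls from one to zero along an explicit Gaussian profile of width $N^{-1/2}$. The profile is centred at $\chi=1-\sqrt{\beta\log N/2N}$, where $\beta$ is a moment ratio of the slope of the activation. The shift thus points into the mean-field ordered phase, and has no expansion in powers of $1/N$. With high probability the equilibrium is still unique at this threshold, and its leading mode oscillates with frequency $N^{-1/4+o(1)}$. We also find the limit law of its Lyapunov exponent, and the mean number of equilibria in the window $\chi=1+O(N^{-1/2})$.

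## 1 Introduction

Randomly initialized neural networks have an ordered phase, in which nearby signals merge, and a chaotic phase, in which they separate [2, 3]. Networks can be trained to the greatest depth near the boundary between the two [4]. Mean-field theory (MFT) places this boundary at $\chi=1$, where $\chi$ is the weight variance times the mean squared slope of the activation function. That prediction concerns networks of infinite width.

Grosvenor and Jefferson [1] set out to determine whether finite width moves the boundary. They built a field theory for the continuous-time recurrent network and computed its two-point function to first order in the ratio of depth to width. No shift appeared. As they point out, however, their expansion fails at the critical point, and they leave open whether nonperturbative effects displace the edge of chaos.

In this work we show that the edge does move, and we compute the displacement. We consider the noiseless, fully nonlinear network with a sigmoidal activation $\phi$ and Gaussian biases of positive variance. Its ordered state is a linearly stable equilibrium. Throughout the mean-field ordered phase, and up to a distance $O(N^{-1/2})$ beyond it, we prove that

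$$
\mathbb P(\text{a linearly stable equilibrium exists})=\Phi\!\left(\frac{\sqrt N(1-\chi)-\sqrt{\tfrac12\beta\log N}}{s}\right)+o(1). \tag{1.1}
$$

Here $\Phi$ is the standard normal distribution function, and $\beta$ and $s$ are explicit Gaussian integrals of $\phi$. In particular, a wide network initialized exactly on the mean-field critical line has already left the ordered phase.

Two effects combine in (1.1). The shift comes from the extreme eigenvalues of the Jacobian, which protrude from the disc predicted by MFT. The width of the profile comes from the nonlinearity, since the slopes at the equilibrium vary from one network to another.

The main difficulty is that the equilibrium is itself a function of the weights, so the Jacobian does not have independent entries. Conditioning on an equilibrium reweights its law by the modulus of a determinant, evaluated next to the edge of the spectrum. We shall attach signs to both equilibria and eigenvalues so that this modulus disappears. The problem then reduces to random matrices of size at most five.

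### Relation to other work

For feedforward networks, with independent weights in each layer, Caesar [5] recently computed a shift of order $1/N$ towards *larger* weights. Reusing one weight matrix changes both the sign and the order of the effect. For linear recurrences, Seleznova [6] studies the depth at which the infinite-width description fails. Destabilization of finite random networks through Hopf bifurcations was observed numerically in [7].

Without biases the origin is an equilibrium, and its Jacobian is a Ginibre matrix. Wainrib and García del Molino [8] used extreme value theory to study finite-size effects in that case. The rightmost eigenvalue of a matrix with i.i.d. entries is now understood precisely [9], and the factor $\sqrt{\log N/N}$ is familiar from there. These results do not apply at an equilibrium that depends on the weights, and the Gaussian profile in (1.1) has no counterpart in them.

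The Kac–Rice formula was applied to recurrent networks in [10, 11]. Touboul [12] has rigorously determined the exponential growth rate of the mean number of equilibria without biases. We need that number up to $o(1)$, together with the leading eigenvalue at each equilibrium. For isotropic random vector fields, where the Jacobian decouples from the field, Fyodorov and Khoruzhenko [13] found a crossover function analogous to our Theorem 2.

Several of our tools are borrowed. Factoring out an invariant subspace goes back to [14], signed counts of real eigenvalues appear in [15], and the fermionic treatment of characteristic polynomials is standard, see e.g. [16]. The second moment of the determinant, and a Lagrange multiplier bound like the one in Lemma 3, are also used in [12].

The paper is organized as follows. In sec. 2 we define the ensemble, state the results, and reduce them to a question about a weighted random matrix. In sec. 3 we determine the edge of its spectrum. Sec. 4 returns to the network and completes the proofs, and sec. 5 discusses their scope. Appendix A treats products of characteristic polynomials, and appendix B proves a Gaussian inequality.

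## 2 The ensemble of networks

Our first aim is an exact description of the network as seen from one of its equilibria. We then show that only equilibria with nearly Gaussian statistics occur.

### 2.1 The model and its critical window

We consider

$$
\dot h=-h+W\phi(h)+b,\qquad h\in\mathbb R^N, \tag{2.1}
$$

with independent $W_{ij}\sim\mathcal N(0,\sigma_w^2/N)$ and $b_i\sim\mathcal N(0,\sigma_b^2)$. This is the network of [1] without noise, time-dependent input or additional linear couplings, in units where $\gamma=1$. We make three assumptions throughout.

- The activation $\phi$ is smooth, odd and bounded, with $\phi'>0$ everywhere and $\phi''<0$ on $(0,\infty)$. The functions $(1+y^2)\phi^{(k)}(y)$ are bounded for $k=1,2,3$. Examples are $\tanh$, $\mathrm{erf}$ and $\arctan$.
- The pair $(\sigma_w,\sigma_b)$ may depend on $N$, but stays in a compact subset of $(0,\infty)^2$.
- With $\chi$ defined below, $x_N:=\sqrt N(\chi-1)$ is bounded above.

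Let $Z$ be a standard Gaussian, and put

$$
F(p)=\sigma_w^2\,\mathbb E\,\phi(\sqrt pZ)^2+\sigma_b^2,\qquad H(p)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt pZ)^2 .
$$

The function $F$ has a unique fixed point $q$, and $F'(q)<1$; see subsec. 2.2. With $\phi,\phi'$ evaluated at $\sqrt qZ$, define

$$
\chi=H(q),\qquad \beta=\frac{\mathbb E\phi'^4}{(\mathbb E\phi'^2)^2},\qquad \Upsilon(Z)=\sigma_w^2\Big[\phi'^2+\frac{H'(q)}{1-F'(q)}\phi^2\Big],\qquad s^2=\operatorname{Var}\Upsilon .
$$

Since $H'<0$, the function $\Upsilon$ is strictly decreasing in $|Z|$, so $s>0$.

At an equilibrium $h$, let $D=\operatorname{diag}\phi'(h_i)$ and $J=WD$. The largest Lyapunov exponent of this equilibrium is $\lambda=-1+\max\operatorname{Re}\operatorname{spec}J$, and we call it stable if $\lambda<0$. MFT predicts $\lambda=\sqrt\chi-1$. We write "whp" for "with probability tending to one".

**Theorem 1.** *Under the assumptions above, the following hold as $N\to\infty$.*

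1. *The probability that a stable equilibrium exists is given by (1.1).*
2. *If $x_N\to-\infty$, then whp there is exactly one equilibrium, and*
$$
\lambda=-1+\sqrt\chi\left(1+\sqrt{\frac{\beta\log N}{8N}}\right)+\frac{s\,Z_N}{2\sqrt{\chi N}},\qquad Z_N\Rightarrow\mathcal N(0,1).
$$
3. *Whp, at every equilibrium, the eigenvalues of $J$ of largest real part have $|\operatorname{Im}z|=N^{-1/4+o(1)}$.*
4. *Suppose $x_N=-(\alpha+o(1))\sqrt{\beta\log N/2}$ with $0\le\alpha<1$. Then whp every equilibrium has at least $N^{(1-\alpha^2)/4-o(1)}$ unstable directions, and the trajectory from Lebesgue-almost every initial state fails to converge.*

**Theorem 2.** *Suppose in addition that $(\sigma_w,\sigma_b)$ converges and $x_N\to x\in\mathbb R$. Then the limiting constants satisfy $s^2<2\beta$, and the mean number of equilibria converges to*

$$
\Phi\!\left(\frac{-x}{\sqrt{2\beta+s^2}}\right)+\sqrt{\frac{4\beta}{2\beta-s^2}}\;\exp\!\left(\frac{x^2}{2(2\beta-s^2)}\right)\Phi\!\left(\frac{2\sqrt\beta\,x}{\sqrt{4\beta^2-s^4}}\right).
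$$

Below, $L=\log N$, and $c,C$ are positive constants that may change from line to line.

### 2.2 Counting equilibria

We shall use the Kac–Rice formula in the following form. Let $\mathcal G(y)\in\mathbb R^n$ be smooth in $y\in\mathbb R^n$ and affine in a finite-dimensional Gaussian vector $g$, with nondegenerate law for each $y$. Then its zeros are almost surely nondegenerate, and for measurable $f\ge0$,

$$
\mathbb E\sum_{\mathcal G(y)=0}f(y,g)=\int dy\;p_{\mathcal G(y)}(0)\,\mathbb E\big[\,|\det\partial_y\mathcal G|\,f(y,g)\,\big|\,\mathcal G(y)=0\big]. \tag{2.2}
$$

This is the coarea formula for the two projections of the manifold $\{(y,g):\mathcal G=0\}$, cf. [17, ch. 6].

For $\zeta\in\mathbb R^N$, let $F_N,H_N$ be $F,H$ with the average over $Z$ replaced by the empirical average over the $\zeta_i$. Concavity of $\phi$ on $(0,\infty)$ gives

$$
0\le pF_N'(p)\le F_N(p)-\sigma_b^2,\qquad\text{hence}\qquad (F_N(p)/p)'\le-\sigma_b^2/p^2 .
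$$

The same holds for $F$. So $F_N$ has a unique fixed point $\hat q\in[c,C]$. We put

$$
h=\sqrt{\hat q}\,\zeta,\qquad \hat\chi=H_N(\hat q),\qquad \hat\theta=F_N'(\hat q)\in[0,1-c].
$$

Since $\hat q=\sigma_w^2|\phi(h)|^2/N+\sigma_b^2$, the map $\zeta\mapsto h$ is a bijection. Differentiating $\zeta=h/\sqrt{\hat q}$ gives $d\zeta=\hat q^{-N/2}(1-\hat\theta)\,dh$.

For fixed $h$, the vector $W\phi(h)+b$ has i.i.d. $\mathcal N(0,\hat q)$ entries. Conditioning it to equal $h$, row by row, gives

$$
J=uw^T+\frac{G\,\Sigma^{1/2}}{\sqrt N},\qquad u=\frac h{\sqrt N},\quad w=\frac{\sigma_w^2D\phi}{\sqrt N\hat q},\quad \Sigma=\sigma_w^2D\Big(1-\frac{\sigma_w^2\phi\phi^T}{N\hat q}\Big)D. \tag{2.3}
$$

Here $\phi=\phi(h)$, and $G$ has i.i.d. standard Gaussian entries. Note that $0<\Sigma\le\sigma_w^2D^2$, that $|\Sigma^{-1/2}w|\le1/\sigma_b$, and that $w\cdot u=\hat\theta$. Thus (2.2) becomes the exact identity

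$$
\mathbb E\sum_{\text{equilibria}}f(\zeta,J)=\mathbb E_\zeta\,\frac{\mathbb E_G\big[\,|\det(1-J)|\,f(\zeta,J)\big]}{1-\hat\theta}, \tag{2.4}
$$

in which $\zeta$ on the right is a standard Gaussian vector.

### 2.3 Self-averaging

By our assumptions on $\phi$, the summands of $F_N$ and $H_N$ and their first two $p$-derivatives are bounded uniformly in $\zeta$, for $p\in[c,C]$. Also $|\hat q-q|\le C|F_N(q)-q|$. Hoeffding's inequality therefore shows that $\sqrt N(\hat\chi-\chi)$ has uniformly sub-Gaussian tails.

Call $\zeta$ *typical* if $|\zeta|\le2\sqrt N$ and if $F_N,F_N',H_N,H_N'$ and $N^{-1}\sum_i\phi'(\sqrt p\zeta_i)^4$, all at $p=q$, lie within $L/\sqrt N$ of their means. This fails with probability at most $Ce^{-cL^2}$. For typical $\zeta$, Taylor expansion gives

$$
K:=\sqrt N(\hat\chi-1)=x_N+\frac1{\sqrt N}\sum_i\big(\Upsilon(\zeta_i)-\mathbb E\Upsilon\big)+O\Big(\frac{L^2}{\sqrt N}\Big)\le CL, \tag{2.5}
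$$

together with

$$
\hat\theta=F'(q)+o(1),\qquad \operatorname{tr}\Sigma=N\hat\chi+O(1),\qquad N^{-1}\operatorname{tr}\Sigma^2=\hat\chi^2\beta+O(L/\sqrt N). \tag{2.6}
$$

The determinant in (2.4) can be exponentially large, so atypical $\zeta$ must be excluded by a separate argument.

**Lemma 3.** *The mean number of equilibria with atypical $\zeta$ tends to zero.*

*Proof.* Put

$$
\mathcal Z_\rho(p)=e^{-N\rho/2}\prod_i\big(1+\rho\sigma_w^2\phi'(\sqrt p\zeta_i)^2\big)^{1/2}.
$$

The exact second moment (A.2) and the bound $\Sigma\le\sigma_w^2D^2$ give

$$
\mathbb E_G|\det(1-J)|\le N^C(1+|u|)\max_{0\le\rho\le C}\mathcal Z_\rho(\hat q).
$$

The maximum is at most $C^N$, so the region $|\zeta|>C'\sqrt N$ is negligible for large $C'$. It remains to show that the expectation of the maximum over atypical $\zeta$ is smaller than every power of $N$.

For $\rho\le\rho_0:=L^{3/4}/\sqrt N$ we have $\mathcal Z_\rho(\hat q)\le\exp(L^{3/4}K_+/2)$. By sub-Gaussianity and Cauchy–Schwarz, this range contributes at most $Ce^{CL^{3/2}-cL^2}$.

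For $\rho\ge\rho_0$, round $(\rho,\hat q)$ to a point $(\rho,p)$ of a grid of mesh $1/N$. This changes $\mathcal Z$ by a bounded factor, and ensures that $|F_N(p)-p|\le C/N$. There are two cases.

If $p\ge q$, Jensen's inequality and $H(p)\le\chi$ give

$$
\mathbb E\mathcal Z_\rho(p)\le\big[e^{-\rho}(1+\rho\chi)\big]^{N/2}.
$$

If $p<q$, we may insert the factor $\exp[-N\rho(F_N(p)-p)/2p]$, which is bounded below on the event in question, and then drop that event. The expectation factorizes over neurons. Apply (B.1) to $f(z)=\sigma_w\sqrt{\rho/p}\,\phi(\sqrt pz)$. This bounds the expectation by

$$
\Big[e^{-\rho\sigma_b^2/2p}\Big(1+\frac{\rho\,\Delta(p)}{2p}\Big)\Big]^N,\qquad \Delta(p):=pH(p)-F(p)+\sigma_b^2 .
$$

By appendix B, $\Delta$ is increasing, so $\Delta(p)\le\Delta(q)=\sigma_b^2+q(\chi-1)$.

Since $\chi\le1+C/\sqrt N$, both bounds are at most $\exp(C\sqrt N\rho-cN\rho^2)\le Ce^{-cL^{3/2}}$. Summing over the $O(N^2)$ grid points completes the proof. ∎

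## 3 The edge of the spectrum

We now study the matrix (2.3), rescaled to have unit bulk radius, under the weight that appears in (2.4). The strategy is to count eigenvalues through their invariant subspaces. The count turns into an average of characteristic polynomials of the quotient matrix, which can be evaluated. In this section,

$$
M=uw^T+\frac{G\,\Sigma^{1/2}}{\sqrt N},\qquad \Sigma>0,\qquad |u|,\ |\Sigma^{-1/2}w|,\ \|\Sigma\|,\ |\operatorname{tr}\Sigma-N|\le C. \tag{3.1}
$$

We write $\theta=w\cdot u$, $\beta=N^{-1}\operatorname{tr}\Sigma^2$ and $P(t)=\det(1-tM)$. All estimates hold along arbitrary sequences satisfying the stated hypotheses, and are therefore uniform.

### 3.1 Products of characteristic polynomials

The rows of $M$ are independent, so $\mathbb EP(t)=1-\theta t$. Products involve the function

$$
\mathcal D(y)=\int_0^\infty d\rho\,e^{-\rho}\det(1+\rho y\Sigma/N).
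$$

At least $cN$ eigenvalues of $\Sigma$ exceed $1/2$. Substituting $\rho\to\sqrt N\rho$ and expanding the logarithm gives, for $|v|\le L^3$,

$$
\mathcal D\Big(1+\frac v{\sqrt N}\Big)=(1+o(1))\sqrt N\,\mathcal D_\infty(v),\qquad \mathcal D_\infty(v)=\int_0^\infty d\rho\,e^{v\rho-\beta\rho^2/2}. \tag{3.2}
$$

Likewise $\mathcal D(y)\asymp(|1-y|+N^{-1/2})^{-1}$ for $0\le y\le1+O(N^{-1/2})$.

The next lemma is proved in appendix A. It also holds when $M$ has size $N-O(1)$.

**Lemma 4.** *Fix $m\ge2$ and let $\mathcal P=\mathbb E\prod_{a=1}^mP(t_a)$.*

*(a) If all $|t_a|\le1+CL/\sqrt N$, then $|\mathcal P|\le e^{CL^2}$.*

*(b) Suppose that $|t_a|\le2$ and $\arg t_a\to0$ for all $a$. Suppose that $t_1,t_2\ge0$ and $t_1t_2\le1+O(N^{-1/2})$. Suppose finally that $|t_at_b|\le1-\delta$ for all other pairs $a<b$, where $\sqrt N\delta\to\infty$. Then*

$$
\mathcal P=\mathcal D(t_1t_2)\prod_{\substack{a<b\\(a,b)\ne(1,2)}}\frac1{1-t_at_b}\;\Big[\prod_a(1-\theta t_a)+o(1)\Big].
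$$

*For $m=2$, this remains true for $t_1t_2\le1+CL/\sqrt N$.*

### 3.2 Reduction to a small matrix

From now on we also assume $|\theta|\le1-c$. The weight is $|P(t_0)|$, where $t_0\ge c$, and we put $K=\sqrt N(t_0^2-1)$. Unless stated otherwise, $K$ is bounded above. Let $\tau\to\infty$ with $\tau\le\sqrt L$, and put

$$
R=R_\tau=\big(1+\tau\sqrt{\beta/N}\big)^{1/2}.
$$

Almost surely, $M$ has simple spectrum. Consider a real invariant subspace $V$ of dimension $r$. Let $A$ be the restriction of $M$ to $V$, with eigenvalues $z_1,\dots,z_r$, and let $M'$ be the quotient operator. For a bounded function $f$ of the spectrum of $A$, define the signed count

$$
\mathcal C_r(f)=\sum_V\epsilon(V)f(A),\qquad \epsilon(V)=\operatorname{sgn}\prod_a\det(z_a-M').
$$

Call $f$ *admissible* if, on its support, every $z_a$ satisfies $|z_a|>R$ and $\operatorname{Re}z_a>1$, apart from at most one marked real eigenvalue $z_*>1/t_0$. Put

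$$
\Theta(A)=\prod_a\frac{1-t_0z_a}{1-t_0/z_a}\;\prod_{a<b}\frac1{1-1/(z_az_b)} ,
$$

where the factor $(1-t_0/z_*)^{-1}$, if present, is replaced by $\mathcal D(t_0/z_*)$.

**Proposition 5.** *Let $r\le5$. Let $O$ be Haar distributed on $\mathrm O(r)$, and let $S=\Xi^T\Sigma\,\Xi/N$, where $\Xi$ is an independent standard Gaussian $N\times r$ matrix. With $A=OS^{1/2}$ and $f$ admissible,*

$$
\mathbb E\big[P(t_0)\,\mathcal C_r(f)\big]=\mathbb E\Big[f(A)\,\Theta(A)\,\big(1-\theta t_0+o(1)\big);\ \|S-1\|\le\frac{L^2}{\sqrt N}\Big]+O(e^{-L^2}).
$$

*For $r=1$ and $f=1\{z_*>1/t_0\}$, this holds for all $K\le CL$.*

*Proof.* **An exact formula.** Almost surely, each invariant subspace has a frame $V=\binom1B$. Apply (2.2) to the equation $MV-VA=0$ in the unknowns $(B,A)$. Its linearization is block triangular, with diagonal blocks $-\dot A$ and $M'\dot B-\dot BA$. The Jacobian is therefore $\pm\prod_a\det(z_a-M')$. Multiplying its modulus by $\epsilon(V)$ gives

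$$
(\det A)^{N-r}\prod_aP'(1/z_a),\qquad\text{where } P'(t):=\det(1-tM').
$$

Let $Q=V^T\Sigma V$ and $U=V-uw^TVA^{-1}$. The density of $MV$ at $VA$ is

$$
(N/2\pi)^{Nr/2}(\det Q)^{-N/2}\exp\big(-\tfrac N2\operatorname{tr}Q^{-1}A^TU^TUA\big). \tag{3.3}
$$

Let $\Pi$ be the orthogonal projection onto the complement of the range of $\Sigma^{1/2}V$. Given $MV=VA$, we have

$$
M=VAQ^{-1}V^T\Sigma+\big(uw^T\Sigma^{-1/2}+G/\sqrt N\big)\Pi\,\Sigma^{1/2}.
$$

The first term vanishes in the quotient. Hence $M'$ is again of the form (3.1). Its covariance $\Sigma'$ has the nonzero spectrum of $\Sigma^{1/2}\Pi\Sigma^{1/2}$, so $\operatorname{tr}\Sigma'$ and $\operatorname{tr}\Sigma'^2$ differ from $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ by $O(1)$. Moreover

$$
\theta'=\theta-w^TVQ^{-1}V^T\Sigma u .
$$

Under $(V,A)\to(Vg,g^{-1}Ag)$, the integrand is multiplied by $|\det g|^{-N}$, while $dV\,dA$ is multiplied by $|\det g|^N$. The integral over $(B,A)$ is thus the integral over all $(V,A)$ divided by the Haar measure $|\det g|^{-r}dg$, and we may choose another gauge.

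For fixed $A$, the linear map $V\mapsto U$ has determinant $\det(1-\theta A^{-1})>0$, and it intertwines the group action. Its inverse is

$$
V=U+uv^T,\qquad v^T=w^TU(A-\theta)^{-1}.
$$

We choose the gauge $U^TU=1$. The quotient measure becomes $dU\,dA/[\operatorname{vol}\mathrm O(r)\det(1-\theta A^{-1})]$, where $dU$ is the volume on orthonormal frames.

Now write $A=OS^{1/2}$, so that $dA=2^{-r}(\det S)^{-1/2}dS\,dO$. The factors $(\det A)^{N-r}$, (3.3) and the volume of the space of frames combine into the Wishart density $\varpi_Q(S)$, with $N$ degrees of freedom and mean $Q$. Using $P(t_0)=\det(1-t_0A)P'(t_0)$, we obtain

$$
\mathbb E[P(t_0)\mathcal C_r(f)]=\mathbb E_{U,O}\int dS\,\varpi_Q(S)\,f(A)\,\frac{\det(1-t_0A)}{\det(1-\theta A^{-1})}\;\mathbb E\Big[P'(t_0)\prod_aP'(1/z_a)\Big], \tag{3.4}
$$

with $U$ and $O$ Haar distributed. Note that $Q$ depends on both $U$ and $A$.

**Discarding the tails.** We have $|P(t_0)|\le(1+2\|M\|)^N$, and $\mathbb P(\|M\|>y)\le e^{-cNy^2}$ for large $y$. So we may restrict $f$ to $|z_a|\le C$ at exponentially small cost. Then $c\le\det S\le C$. By Lemma 4(a), the factors following $\varpi_Q$ in (3.4) are bounded by $e^{CL^2}$. By Stirling's formula,

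$$
\varpi_Q(S)\le N^Ce^{-\frac N2I(Q^{-1}S)},\qquad I(Y)=\operatorname{tr}Y-\log\det Y-r .
$$

Let $\Sigma_u=\Sigma-\Sigma uu^T\Sigma/u^T\Sigma u$, and let $q_-$ be the least eigenvalue of $U^T\Sigma_uU$. Since $\Sigma_uu=0$, we have $Q\ge q_-$ for every $A$. The least eigenvalue of $S$ is at most $C\|S\|^{-1/4}$. Hence

$$
\varpi_Q(S)\le N^C\min\big(1,\ C\|S\|^{-1/4}/q_-\big)^{N/2}. \tag{3.5}
$$

The integral of (3.5) over $S$ is at most $N^Cq_-^{-C}$. Each fixed moment of $1/q_-$ is bounded for large $N$, because $\Sigma_u$ has at least $cN$ eigenvalues above $c$.

Call $U$ *good* if $\|U^T\Sigma U-1\|$, $|U^Tw|$ and $|U^T\Sigma u|/\sqrt{u^T\Sigma u}$ are all at most $L^2/(4\sqrt N)$. Concentration on the sphere shows that this fails with probability at most $Ce^{-cL^4}$. By Cauchy–Schwarz, the other frames contribute $O(e^{-L^2})$.

For good $U$ we have $q_-\ge1/2$, so (3.5) lets us assume $\|S\|\le C$. Then $|v|\le CL^2/\sqrt N$, and

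$$
Q=Q_0+O(L^4/N),\qquad Q_0:=U^T\Sigma U .
$$

If $\|S-1\|>L^2/\sqrt N$, it follows that $I\ge cL^4/N$. This region is also negligible.

**The main term.** On what remains, $\|S-Q_0\|\le CL^2/\sqrt N$. Therefore $\log(\varpi_Q/\varpi_{Q_0})=O(L^6/\sqrt N)$. Also $\theta'=\theta+o(1)$ and $|z_a|\le1+L^2/\sqrt N$, which forces $\arg z_a\to0$.

Apply Lemma 4(b) with $t_1=t_0$, with $t_2=1/z_*$ (or $t_2=0$ if nothing is marked), and with $\delta=c\tau/\sqrt N$. The product $\prod_a(1-\theta'/z_a)$ cancels the denominator in (3.4). By (3.2), replacing $\Sigma'$ by $\Sigma$ in $\mathcal D$ costs a factor $1+o(1)$. We are left with $\Theta(A)(1-\theta t_0+o(1))$.

Finally we restore the discarded frames, again at negligible cost. The law of $S$ is now that of $Q_0^{1/2}YQ_0^{1/2}$, with $Y$ a Wishart matrix of mean $1$. The matrix $\Xi^T\Sigma\Xi/N$ has the law of $Y^{1/2}Q_0Y^{1/2}$. The two have the same spectrum, and both laws are invariant under orthogonal conjugation, so they coincide. ∎

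### 3.3 Counting eigenvalues

Define

$$
\mathcal E(y)=\Phi(-y)+\sqrt2\,e^{y^2/2}\,\Phi(\sqrt2y),\qquad \mathcal E(-\infty)=1 .
$$

Put $\omega=N^{-1/4}/L$, and let $n$ be the number of eigenvalues of $M$ with $|z|>R$ and $\omega\le\arg z\le2\omega$. All of these have $\operatorname{Re}z\ge R-o(N^{-1/2})>1$. Put

$$
\mu=\frac{\omega}{2\pi}\sqrt{\frac N\beta}\,\frac{\Phi(-\tau)}\tau .
$$

For $N^{-1/3}\le\omega'\le L^2N^{-1/4}$, let $d$ be the number of eigenvalues in

$$
\Omega=\{\operatorname{Re}z>R,\ |\arg z|\notin(\omega',L^2N^{-1/4})\}.
$$

For the largest value of $\omega'$, this is the whole half-plane.

**Proposition 6.** *If $K$ is bounded above, then*

$$
\mathbb E|P(t_0)|=(1-\theta t_0)\,\mathcal E\big(K/\sqrt{2\beta}\big)+o(1), \tag{3.6}
$$

$$
\mathbb E\big[|P(t_0)|\,d\big]\le L^C\big(\sqrt N\omega'e^{-\tau^2/2}+e^{-\tau^2/4}\big), \tag{3.7}
$$

$$
\mathbb E\big[|P(t_0)|\,(n/\mu-1)^2\big]=O(1/\mu)+o(1). \tag{3.8}
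$$

*If instead $0\le K\le CL$, then*

$$
\mathbb E|P(t_0)|\le Ce^{K^2/4\beta+CK}. \tag{3.9}
$$

*Proof.* **Signed counts.** Put $\iota=1\{P(t_0)<0\}$, so that $|P(t_0)|=P(t_0)(1-2\iota)$. List the real eigenvalues in decreasing order. The $i$-th has sign $\epsilon=(-1)^{i-1}$, and the pair $i<j$ has sign $(-1)^{i+j+1}$. Adjoining a conjugate pair never changes a sign. It follows that

$$
\iota=\mathcal C_1\big(1\{z_*>1/t_0\}\big),\qquad d=\mathcal C_1(1_\Omega)+2\,\mathcal C_2(1_\Omega), \tag{3.10}
$$

where $1_\Omega$ requires the whole spectrum of $A$ to lie in $\Omega$.

To express $\iota d$, first choose $z_*$, with eigenline $V_1$, and then apply the formula for $d$ to the quotient $M/V_1$. For $V_1\subset V$, the definition of the signs gives

$$
\epsilon_M(V_1)\,\epsilon_{M/V_1}(V/V_1)=\epsilon_A(V_1)\,\epsilon_M(V).
$$

Hence $\iota d=\mathcal C_1(f_1)+\mathcal C_2(f_2)+\mathcal C_3(f_3)$, with bounded admissible $f_r$. On the support of $f_1$ and $f_2$ the spectrum is real and meets $\Omega$. On the support of $f_3$, two eigenvalues lie in $\Omega$.

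Similarly, the falling factorial $(n)_k$ and the product $\iota\,(n)_k$ equal $k!\,\mathcal C_{2k}(f)$ and $k!\,\mathcal C_{2k+1}(f)$. Here $f$ indicates $k$ conjugate pairs of the kind counted by $n$, together with $z_*>1/t_0$ in the second case.

**A rough bound.** Suppose $\|S-1\|\le L^2/\sqrt N$. Since $O$ is normal, the Bauer–Fike theorem and continuity match the $z_a$ with the eigenvalues $o_a$ of $O$, to within $CL^2/\sqrt N$. On the support of an admissible $f$, this forces $O\in\mathrm{SO}(r)$.

Let $\vartheta_1,\dots,\vartheta_k\in[0,\pi]$ be the rotation angles of $O$, where $k=\lfloor r/2\rfloor$. By Weyl's integration formula [18, Thm. 3.1], the Haar probability on $\mathrm O(r)$ gives them the density

$$
\frac{2^{2k-r}}{(2\pi)^kk!}\ \sideset{}{'}\prod_{a<b}|1-o_ao_b|, \tag{3.11}
$$

where the product omits the $k$ conjugate pairs.

Every denominator in $\Theta$ has modulus at least $N^{-1/2}$. Consequently

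$$
|1-o_ao_b|\le CL^2|1-1/(z_az_b)|,\qquad |1-t_0z_a|\le CL^2|1-t_0/z_a|\quad(z_a\text{ unmarked}).
$$

For the marked eigenvalue, $t_0z_*-1=t_0z_*(1-t_0/z_*)+K/\sqrt N$, so

$$
0\le(t_0z_*-1)\,\mathcal D(t_0/z_*)\le C. \tag{3.12}
$$

The product of $|\Theta|$ and (3.11) is therefore at most $L^CN^{k/2}$.

For a fixed $j$-plane, let $\Gamma$ be $1/j$ times the trace of $S$ on it. This is a sum of independent weighted $\chi^2_j$ variables, with mean $1+O(1/N)$ and variance $2\beta/jN$. The cumulant of order $\ell\ge3$ of $\sqrt N\,\Gamma$ is at most $\ell!\,C^\ell N^{1-\ell/2}$. Under this condition, Cramér's theorem [19, Lemma 2.3] states that

$$
\mathbb P\Big(\Gamma>1+y\sqrt{2\beta/jN}\Big)=(1+o(1))\,\Phi(-y),\qquad 0\le y\le L^3. \tag{3.13}
$$

Suppose that $j\ge1$ eigenvalues of $A$ have modulus above $R$. The product of the $j$ largest singular values is at least that of the $j$ largest eigenvalue moduli [20, Thm. II.3.6]. By the inequality of arithmetic and geometric means, $\Gamma>R^2$ on some $j$-plane. Take a net of $L^C$ planes of mesh $L^{-3}$, and apply (3.13). The probability of this event, intersected with $\|S-1\|\le L^2/\sqrt N$, is at most $L^Ce^{-j\tau^2/4}$.

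Since $S$ and $O$ are independent, such configurations with angles in a set $\mathcal A\subset[0,\pi]^k$ contribute at most

$$
L^CN^{k/2}\,|\mathcal A|\,e^{-j\tau^2/4} \tag{3.14}
$$

in Proposition 5. For $k=0$ we read $|\mathcal A|=1$.

**Proof of (3.7).** The conditions $\operatorname{Re}z>1$ and $|z|\le1+L^2/\sqrt N$ force $|\arg z|\le CLN^{-1/4}$. So the terms of $d$ and $\iota d$ with two eigenvalues in $\Omega$ have $k=1$, $j=2$ and $\vartheta_1\le2\omega'$. The other terms have real spectrum and $j\ge1$. For them, either $k=0$ or $\vartheta_1\le CL^2/\sqrt N$. Now apply (3.14).

**Proof of (3.6) and (3.8).** Passing to a subsequence, let $\beta$ converge, and let $K$ converge in $[-\infty,\infty)$. We evaluate the signed counts for $(n)_k$ and $\iota(n)_k$ with $k\le2$.

For $k=2$, the angles with $|\vartheta_1-\vartheta_2|\le N^{-1/3}$ contribute at most $L^CN\omega N^{-1/3}e^{-\tau^2}=o(\mu^2)$, by (3.14). Otherwise the eigenvalues of $O$ are separated by $cN^{-1/3}$.

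Let $\Gamma_a$ be the value of $\Gamma$ on the $a$-th rotation plane of $O$, and let $\Gamma_*$ be its value on the axis when $r$ is odd. Given $O$, these are independent, because they involve orthogonal combinations of the columns of $\Xi$. First-order perturbation theory for $A=O+O(S^{1/2}-1)$ gives

$$
|z_a|^2=\Gamma_a+O(L^4N^{-2/3}),\qquad z_*^2=\Gamma_*+O(L^4N^{-2/3}),\qquad \arg z_a=\vartheta_a+o(\omega).
$$

Here the errors are of order $\|S-1\|^2$ divided by the separation. They change $\tau$ by $O(L^4N^{-1/6})$, which is harmless in (3.13).

The factors of $\Theta$ that couple different planes, or a plane and the axis, cancel the product in (3.11) up to $1+o(1)$. Since $\vartheta_a\gg L^2/\sqrt N$, we also have $|1-t_0z_a|^2/|1-t_0/z_a|^2=1+o(1)$. What remains factorizes. Each plane contributes

$$
\frac\omega{2\pi}\,\mathbb E\Big[\frac{1\{\Gamma_a>R^2\}}{1-1/\Gamma_a}\Big]=(1+o(1))\,\mu .
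$$

This follows from (3.13): as $\tau\to\infty$, given $\Gamma_a>R^2$, the ratio $(\Gamma_a-1)/(R^2-1)$ tends to one in probability.

The axis contributes $-\frac12\mathbb E[(t_0z_*-1)_+\mathcal D(t_0/z_*)]$. We have $\sqrt N(\Gamma_*-1)\Rightarrow\sqrt{2\beta}Z$. Put $y=K/\sqrt{2\beta}$. By (3.2), (3.12) and bounded convergence, the last expectation tends to

$$
\mathbb E\Big[(y+Z)_+\!\int_0^\infty\! d\rho\,e^{(y-Z)\rho-\rho^2}\Big]=e^{y^2/2}\!\int_{-\infty}^y\!dv\,e^{-v^2/2}\big(v\Phi(v)+\Phi'(v)\big)=\mathcal E(y)-1 .
$$

The first equality is a shift of $Z$, and the second is an integration by parts. For $y=-\infty$ the limit is zero. Combining the even and odd counts, we find

$$
\mathbb E\big[|P(t_0)|\,(n)_k\big]=\mu^k\big[(1-\theta t_0)\mathcal E(y)+o(1)\big],\qquad k=0,1,2 .
$$

This gives (3.6) and (3.8).

**Proof of (3.9).** Use the last assertion of Proposition 5, with $Y=\sqrt N(S-1)$. Together with (3.2) it gives

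$$
\mathbb E|P(t_0)|\le C+C\,\mathbb E\Big[(K+Y+1)_+\,\mathcal D_\infty\big(\tfrac12(K-Y)+1\big)\Big].
$$

The Laplace transform of $\chi^2_1$ shows that $\mathbb Ee^{-\rho Y/2}\le Ce^{\beta\rho^2/4+C|\rho|}$ for $\rho\ge-1$. Using $v_+\le e^{v/2}$, we bound the last expectation by

$$
C\int_0^\infty d\rho\,e^{(\rho+1)K/2+C\rho-\beta\rho^2/4}\le Ce^{K^2/4\beta+CK}.\qquad∎
$$

## 4 The largest Lyapunov exponent

It remains to average the results of sec. 3 over $\zeta$. Passing to a subsequence, we may assume that $(\sigma_w,\sigma_b)$ converges and that $x_N\to x\in[-\infty,\infty)$.

For typical $\zeta$, put $M=J/\sqrt{\hat\chi}$ and $t_0=\sqrt{\hat\chi}$. Then $\det(1-J)=P(t_0)$ and $\theta t_0=\hat\theta$, and the two definitions of $K$ agree. By (2.6), the hypotheses (3.1) hold, and the two definitions of $\beta$ agree up to $O(L/\sqrt N)$. Finally,

$$
F'(q)=\sigma_w^2\,\mathbb E(\phi'^2+\phi\phi'')\le(1-c)\chi,
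$$

so $0\le\theta\le1-c$ for large $N$, after decreasing $c$.

### 4.1 The number of equilibria

We first dispose of large values of $K$. If $\chi$ has a limit below one, every typical $\zeta$ has $K<0$. Otherwise $\chi\to1$, and appendix B gives $s^2<2\beta$ in the limit. By (2.5) and Bernstein's inequality,

$$
\mathbb P(\zeta\text{ typical},\ K>y)\le\exp\Big(-(1-o(1))\frac{(y-x_+-1)^2}{2s^2}\Big),\qquad x_++1\le y\le CL .
$$

Since $1/2s^2>1/4\beta$, this decay beats the growth in (3.9). Together with Lemma 3, it shows that the mean number of equilibria that are atypical or have $K>K_0$ is arbitrarily small, for $K_0$ large and $N\to\infty$.

For the remaining equilibria, (2.4) and (3.6) show that the intensity of $\zeta$ is the standard Gaussian law multiplied by

$$
\mathcal E\big(K/\sqrt{2\beta}\big)+o(1). \tag{4.1}
$$

This factor is bounded on $K\le K_0$. Under the Gaussian law, (2.5) gives $K-x_N\Rightarrow sZ$.

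If $x$ is finite, the mean number of equilibria therefore tends to $\mathbb E\,\mathcal E((x+sZ)/\sqrt{2\beta})$. Completing the square in this integral proves Theorem 2.

If $x=-\infty$, the mean number tends to one. Brouwer's theorem always supplies an equilibrium, so whp there is exactly one. By (4.1), the law of its $\zeta$ is within $o(1)$ of the standard Gaussian law in total variation. In particular,

$$
\sqrt N(\hat\chi-\chi)\Rightarrow sZ\qquad\text{at the equilibrium}. \tag{4.2}
$$

### 4.2 The shift of the edge

By (2.4) and the preceding subsection, we have the following principle. Suppose that, for each fixed $K_0$, an event satisfies $\mathbb E_G[|P(t_0)|\,1_{\text{event}}]=o(1)$ uniformly over typical $\zeta$ with $K\le K_0$. Then whp it occurs at no equilibrium.

Fix a small $\varepsilon>0$. First take $\tau=\sqrt{L/2}+\varepsilon$ and $\omega'=L^2N^{-1/4}$. The bound (3.7) is then at most

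$$
L^C\big(e^{-\varepsilon\sqrt{L/2}}+N^{-1/8}\big)\to0,
$$

so $M$ has no eigenvalue with real part above $R_\tau$.

Next take $\tau=\sqrt{L/2}-\varepsilon$. Then $\mu\ge L^{-C}e^{\varepsilon\sqrt{L/2}}\to\infty$. By (3.8), there is an eigenvalue with real part at least $R_\tau-o(N^{-1/2})$.

As $\varepsilon$ is arbitrary, whp every equilibrium satisfies

$$
\lambda=-1+\sqrt{\hat\chi}\left(1+\sqrt{\frac{\beta L}{8N}}\right)+o(N^{-1/2}). \tag{4.3}
$$

Together with (4.2), this proves part 2 of Theorem 1.

For part 3, apply (3.7) with $\tau=\sqrt{L/2}-2\varepsilon$ and $\omega'=N^{-1/4-\varepsilon}$. The bound tends to zero. The leading eigenvalues, which lie to the right of this $R_\tau$, therefore satisfy $N^{-1/4-\varepsilon}<|\arg z|<L^2N^{-1/4}$.

For part 4, (4.1) shows that whp every equilibrium has $K\ge x_N-L^{1/4}$. Take $\tau=(\alpha+\varepsilon)\sqrt{L/2}$ with $\alpha+\varepsilon<1$. Every eigenvalue counted by $n$ then has $t_0\operatorname{Re}z>1$, and so gives an unstable direction. By (3.8),

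$$
n\ge\mu/2=N^{(1-(\alpha+\varepsilon)^2)/4-o(1)} .
$$

The equilibria are bounded and almost surely nondegenerate, hence finite in number. By the centre-stable manifold theorem [21, Thm. III.7], the initial states attracted to an equilibrium with an unstable direction form a Lebesgue null set. This proves part 4.

Finally we prove part 1. If $x$ is finite, both sides of (1.1) tend to zero, by part 4 with $\alpha=0$. If $x=-\infty$, then by (4.3) the unique equilibrium is stable exactly when

$$
\sqrt N(\hat\chi-\chi)<-x_N-\sqrt{\beta L/2}+o(1),
$$

where the error tends to zero in probability. Now (4.2) gives (1.1). ∎

## 5 Discussion

We have shown that the noiseless network (2.1) loses its stable equilibrium at

$$
\chi=1-\sqrt{\frac{\beta\log N}{2N}}+O(N^{-1/2}).
$$

On the critical line, $\chi$ increases with $\sigma_w$ at fixed $\sigma_b$ (appendix B). The shift is thus towards weaker coupling, a possibility raised in [1]. Because of the logarithm, its location has no asymptotic expansion in powers of $1/N$, or of $N^{-1/2}$. Part 2 of Theorem 1 also gives the finite-width correction to the time $1/|\lambda|$ over which two copies of the network merge near a stable equilibrium.

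The single transition of MFT separates into two scales at finite width. Stability is lost first, through an oscillatory mode, while the equilibrium is still unique. The mean number of equilibria departs from one only in the narrower window $\chi=1+O(N^{-1/2})$. On the critical line itself it tends to $\frac12+\sqrt{\beta/(2\beta-s^2)}$.

Our results have several limits. They concern linear stability. We have not shown that a stable equilibrium this close to the threshold attracts all trajectories. Nor have we shown that the non-convergent motion beyond the threshold is chaotic rather than periodic or quasiperiodic. We do not treat noise, the limit $\sigma_b\to0$, or the range $\sqrt N(\chi-1)\to+\infty$. Finally, the error terms in our proofs decay very slowly, and we make no claim about the numerical accuracy of (1.1) at practical widths.

## A Products of characteristic polynomials

Here we prove Lemma 4. By an orthogonal conjugation, take $\Sigma$ diagonal, with entries $\varsigma_j$. Write each $P(t_a)$ as a Grassmann integral of $\exp\bar\psi_a^T(1-t_aM)\psi_a$. Averaging over $G$ produces

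$$
\exp\Big[-\frac1N\sum_{a<b}t_at_b\,(\bar\psi_a^T\bar\psi_b)(\psi_a^T\Sigma\psi_b)\Big].
$$

We decouple this with an antisymmetric $m\times m$ matrix $X$, whose entries above the diagonal are independent complex Gaussians of variance $1/N$. Put $\tilde X_{ab}=t_at_bX_{ab}$ and $|X|^2=\sum_{a<b}|X_{ab}|^2$. Then $\mathcal P=\mathbb E_X\mathcal I$, where

$$
\mathcal I=\int d\bar\psi\,d\psi\,\prod_a\big(1-t_a(\bar\psi_a\!\cdot u)(w\cdot\psi_a)\big)\exp\Big[\sum_a\bar\psi_a^T\psi_a+\sum_{a<b}\big(\tilde X_{ab}\bar\psi_a^T\bar\psi_b-\bar X_{ab}\psi_a^T\Sigma\psi_b\big)\Big].
$$

Without the prefactor, the integral factorizes into $\prod_j\Psi_j$, where

$$
\Psi_j=\sum_{\substack{I\subset\{1,\dots,m\}\\|I|\text{ even}}}\varsigma_j^{|I|/2}\,\operatorname{Pf}\tilde X_I\ \overline{\operatorname{Pf}X_I}.
$$

The prefactor is handled by Wick's theorem. The propagators are diagonal in the neuron index, and for small $X$ they lie within $O(|X|)$ of their values at $X=0$. For general $X$, the prefactor is a sum of at most $N^C$ monomials, each involving at most $2m$ neurons. Hence, for a small fixed $\eta$,

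$$
\begin{aligned}
\mathcal I&=\prod_j\Psi_j\cdot\Big[\prod_a(1-\theta t_a)+O(|X|)\Big] &&\text{for }|X|\le2\eta,\\
|\mathcal I|&\le N^C(1+|X|)^C\prod_j\max(1,|\Psi_j|) &&\text{for all }X.
\end{aligned}\tag{A.1}
$$

**Two determinants.** For $m=2$, put $\rho=N|X_{12}|^2$ and $\mathcal R=(1+\rho t_1t_2\Sigma/N)^{-1}$. Wick's theorem gives the exact formula

$$
\mathcal P=\int_0^\infty\frac{d\rho\,e^{-\rho}}{\det\mathcal R}\Big[(1-t_1w^T\mathcal Ru)(1-t_2w^T\mathcal Ru)+\frac{\rho\,t_1^2t_2^2}N(u^T\Sigma\mathcal Ru)(w^T\mathcal Rw)\Big]. \tag{A.2}
$$

This identity uses none of the bounds in (3.1). For $t_1=t_2=1$ the bracket is at most $2(1+|u||w|)^2$, as used in Lemma 3.

Under (3.1), the bracket is $\prod_a(1-\theta t_a)+O(\rho/N)$. For $t_1t_2\le1+CL/\sqrt N$, the integral is concentrated on $\rho\le L^4\sqrt N$. This proves the last assertion of Lemma 4.

**Part (a).** Put $Y_{ab}=|t_at_b|^{1/2}X_{ab}$. Let $y_\ell$ be the singular values of $Y$, listed once per equal pair, so that $\sum_\ell y_\ell^2=|Y|^2$. The normal form of an antisymmetric matrix gives

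$$
\sum_I\varsigma^{|I|/2}|\operatorname{Pf}Y_I|^2=\prod_\ell(1+\varsigma y_\ell^2).
$$

At least $cN$ of the $\varsigma_j$ exceed $1/2$, so

$$
\sum_{j,\ell}\log(1+\varsigma_jy_\ell^2)\le(N+C)|Y|^2-cN\min(|Y|^2,|Y|^4). \tag{A.3}
$$

We bound each $\Psi_j$ term by term, and raise every $|t_a|$ to $1+CL/\sqrt N$. By (A.1) and (A.3), the integrand, including its Gaussian weight, is at most

$$
N^C(1+|X|)^C\exp\big[CL\sqrt N|X|^2-cN\min(|X|^2,|X|^4)\big].
$$

Its integral is at most $e^{CL^2}$.

**Part (b).** The integrand oscillates, so we first rotate the contours. Fix a small $\varepsilon>0$. For $(a,b)\ne(1,2)$, choose $\varphi_{ab}=\pm\varepsilon$ so that

$$
\kappa_{ab}:=e^{i\varphi_{ab}}(1-t_at_b)\qquad\text{satisfies}\qquad\operatorname{Re}\kappa_{ab}\ge|\kappa_{ab}|\sin\varepsilon .
$$

This is possible because $\operatorname{Re}(1-t_at_b)>0$. Put $\varphi_{12}=0$ and $\kappa_{12}=1-t_1t_2$.

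Replace $\tilde X_{ab}$ by $e^{i\varphi_{ab}}\tilde X_{ab}$, leaving $\bar X_{ab}$ unchanged. Replace the Gaussian weight of $X_{ab}$ by

$$
\frac{Ne^{i\varphi_{ab}}}\pi\exp\big(-Ne^{i\varphi_{ab}}|X_{ab}|^2\big).
$$

This preserves the integral of every monomial, and hence that of the polynomial $\mathcal I$. The estimates (A.1) remain valid. Now $\Psi_j$ differs from $\prod_\ell(1+\varsigma_jy_\ell^2)$ only by phases of size $O(\varepsilon)$ in its monomials. In particular,

$$
|\Psi_j|\le e^{C\varepsilon^{2/m}|Y|^2}\prod_\ell(1+\varsigma_jy_\ell^2).
$$

Recall that $|Y|^2\le(1+o(1))|X|^2$. Take $\varepsilon$ small in terms of $\eta$. Then (A.3) bounds the integrand on $|X|>\eta$ by $N^C(1+|X|)^Ce^{-cN|X|^2}$, so this region is exponentially small.

Write $X=(X_{12},X')$, and restrict to $|X_{12}|,|X'|\le\eta$. Expanding $\log\Psi_j$, the integrand is a constant times

$$
\exp\Big[-N\sum_{a<b}\kappa_{ab}|X_{ab}|^2-N\mathcal H(X)\Big]\Big[\prod_a(1-\theta t_a)+O(|X|)\Big].
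$$

Here $\mathcal H$ collects the terms of order four and higher, and the term $(\operatorname{tr}\Sigma-N)\,O(|X|^2)$ has been absorbed into the last bracket. With all phases set to zero, the quartic term of $\mathcal H$ is $\frac\beta2\sum_\ell y_\ell^4$. For small $\eta$ and $\varepsilon$ we therefore have

$$
\operatorname{Re}\mathcal H\ge c|Y|^4,\qquad |\nabla\mathcal H|\le C|X|^3 .
$$

Let $\mathcal H_0$ be the value of $\mathcal H$ at $X'=0$. Then

$$
|e^{-N\mathcal H}-e^{-N\mathcal H_0}|\le CN|X'||X|^3e^{-cN|Y_{12}|^4}.
$$

Consider the positive product measure

$$
e^{-cN|Y_{12}|^4}\prod_{a<b}\frac N\pi e^{-N\operatorname{Re}\kappa_{ab}|X_{ab}|^2}d^2X_{ab}.
$$

Its mass is at most $C\,\mathcal D(t_1t_2)\prod_{(a,b)\ne(1,2)}|1-t_at_b|^{-1}$. Once it is normalized, every fixed $L^p$ norm of $X_{12}$ is $O(N^{-1/4})$, and that of $X'$ is $O((N\delta)^{-1/2})=o(N^{-1/4})$. Replacing $\mathcal H$ by $\mathcal H_0$ and dropping the $O(|X|)$ term thus costs $o(1)$ times this mass.

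The remaining integral factorizes, and restoring its tails costs $O(e^{-c\sqrt N})$. The variable $X_{12}$ gives $\mathcal D(t_1t_2)(1+o(1))$. Each other variable gives $e^{i\varphi_{ab}}/\kappa_{ab}=(1-t_at_b)^{-1}$. ∎

## B A Gaussian inequality

Let $f$ be smooth, odd and nondecreasing, with bounded derivative. We claim that, with $f,f'$ evaluated at $Z$,

$$
\mathbb E\Big[\sqrt{1+f'^2}\,e^{-f^2/2}\Big]\le1+\tfrac12\,\mathbb E(f'^2-f^2). \tag{B.1}
$$

The left side is the Gaussian-weighted length of the graph of $f$, which suggests polar coordinates. For $z>0$, put $v=f(z)/z\ge0$ and $\varrho=\sqrt{z^2+f^2}$. Then

$$
\varrho'=\frac{1+vf'}{\sqrt{1+v^2}},\qquad 1+f'^2=\varrho'^2+\frac{(f'-v)^2}{1+v^2}.
$$

Since $\varrho'(1+v^2)\ge1$, it follows that $\sqrt{1+f'^2}\le\varrho'+\frac12(f'-v)^2$. The first term contributes

$$
\sqrt{2/\pi}\int_0^\infty dz\,\varrho'e^{-\varrho^2/2}=1 .
$$

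For the second, $(f'-v)^2=f'^2-(f^2/z)'$, and Gaussian integration by parts gives $\mathbb E(f'-v)^2=\mathbb E(f'^2-f^2)$. This proves (B.1).

The same identity shows that

$$
\Delta(p)=pH(p)-F(p)+\sigma_b^2=\sigma_w^2\sqrt{\frac p{2\pi}}\int dy\,\Big(\phi'(y)-\frac{\phi(y)}y\Big)^2e^{-y^2/2p}.
$$

Hence $\Delta'>0$, as used in Lemma 3.

Now suppose $\chi=1$, and put

$$
a=\sigma_w^2\phi'(\sqrt qZ)^2,\qquad a'=\frac{\sigma_w^2}q\,\phi(\sqrt qZ)^2,\qquad \nu=\frac{-qH'(q)}{1-F'(q)} .
$$

Then $\Upsilon=a-\nu a'$ and $\mathbb Ea^2=\beta$. The inequality $\Delta'(q)=1+qH'(q)-F'(q)>0$ gives $0<\nu<1$.

Apply (B.1) with $f^2=\rho a'$, so that $f'^2=\rho a$, and expand as $\rho\to0$. The first orders agree, and the second order gives $\mathbb E(a-a')^2\le2\beta$. By convexity,

$$
s^2\le\mathbb E\Upsilon^2\le(1-\nu)\beta+2\nu\beta<2\beta .
$$

Finally, differentiating $q=F(q)$ at fixed $\sigma_b$ gives, on the critical line,

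$$
\sigma_w^2\,\frac{\partial\chi}{\partial\sigma_w^2}=1-\nu\Big(1-\frac{\sigma_b^2}q\Big)>0 .
$$
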